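# Small Differential Training Privacy Forces More Records to Be Exposed in High-Dimensional Gaussian Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential training privacy (DTP) measures how far a classifier's predictions move when one training record is removed. It was proposed as a guide to publishing classifiers, with smaller values indicating lower membership risk. We prove that, against many indirect queries, a smaller DTP can force *more* records to be exposed.

We study two Gaussian classes with a random mean, where about $\kappa$ records are needed to learn and $n$ are available. Error is measured on labels sampled from the predicted probabilities. Suppose that $\kappa$ lies between a large constant and $n$, and that the number of features is at least of order $n^2\log^2 n/\kappa$. Then one label-only attack works against every learner with error at most $\alpha<1/2$ and DTP at most $\epsilon$. With high probability it names $\Omega(\kappa+\sqrt\kappa/\epsilon)$ members and no non-member. A voting learner matches this bound whenever that many records are available, and we find the leading constant for large $\kappa$ and small $\epsilon\sqrt\kappa$. As the dimension tends to infinity, the least number of exposed records is exactly the sample complexity of a private hypothesis test, apart from boundary values of $\alpha$.

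## 1 Introduction

The owner of a prediction service needs to know what its answers reveal about the training data [2]. Long, Bindschaedler and Gunter [1] proposed to measure this by retraining without each record. The largest resulting change in a predicted log-probability is the classifier's DTP. Their experiments show that a pointwise version of DTP predicts the success of *direct* attacks, which query the target record. They conclude that lowering DTP lowers the risk, and they advise against publishing classifiers with DTP above 1.

They leave open whether records with low DTP are always safe, and how an adversary should combine many *indirect* queries. A contrived counterexample would say little here, because a careful owner could choose another algorithm. We therefore ask about the best algorithm: *among all accurate learners with DTP at most $\epsilon$, how few records can be exposed?*

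We answer this question for the two-class Gaussian naive Bayes model in high dimension, and the answer grows as $\epsilon$ decreases. Informally, accuracy requires a fixed total correlation between the classifier and the noise in its training records. A DTP bound limits the share that one record can carry. In high dimension, shares too small to detect cannot add up to the total. Many records must therefore carry detectable shares.

For example, at one signal strength a learner can reach 1% error from a single record and expose only that record. Requiring DTP at most $0.01$ at the same error forces every learner to expose at least 230 records, once the dimension is large enough (Section 6).

***Contributions.*** We give an indirect attack that needs only sampled labels and no knowledge of the learner. In the Gaussian model, we bound from below the number of members it identifies, in terms of the DTP measured on the actual training set (Theorem 1). We construct a matching learner (Theorem 2). In the limit of large dimension, we determine the optimal number exactly (Theorem 3).

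## 2 Problem Statement

There are $m$ features and a difficulty parameter $\kappa>0$. Put $\theta=\sqrt{\kappa m}$ and draw $\mu\sim\mathcal N(0,I_m/\theta)$. A record is $(x,y)=(yz,y)$, where $y$ is uniform on $\{\pm1\}$ and $z\sim\mathcal N(\mu,I_m)$ is independent of $y$. With this scaling, one record predicts the label of another with advantage of order $1/\sqrt\kappa$ when $m\gg\kappa\ge1$.

We use the threat model of [1]. The *candidate set* $D$ consists of $2n$ independent records $t_j=(y_jz_j,y_j)$. The training set $T$ is a uniformly random list of $n$ distinct candidates. The adversary knows $D$ and $\kappa$, but not $\mu$ or $T$. It queries the classifier and outputs a set $J$ of accused candidates.

A learner $\mathcal A$ is any measurable map from lists of records to classifiers $p(y\mid x)$. It may use a random seed independent of the data. Our attacks see only a fresh label sampled from $p(\cdot\mid x)$ for each query $x$. An adversary who sees the probabilities can simulate such labels.

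***Notations.*** We identify candidates with their indices. Throughout, $G$ is a standard Gaussian vector in $\mathbb R^m$, and $\Phi$ is the standard normal distribution function. For the classifier $\mathcal A(T)$, define
$$\ell(z)=\tfrac12\big(p(-1\mid z)+p(+1\mid -z)\big),\qquad \mathrm{err}=\mathbb E_G\,\ell(\mu+G).$$
Thus $\mathrm{err}$ is the probability that the sampled label of a fresh record is wrong. Note that $\ell(z)+\ell(-z)=1$.

Accuracy has to involve the probabilities. Shrinking them towards $1/2$ sends DTP to zero without changing the most likely label. By Jensen's inequality, any classifier with log-loss below $\ln2$ has $\mathrm{err}<1/2$.

## 3 Background on Differential Training Privacy

**Definition 1 (DTP [1]).** The DTP of $\mathcal A$ on $T$ is the least $\epsilon$ such that, for all $t\in T$ and all $x,y$,
$$e^{-\epsilon}p_{\mathcal A(T\setminus t)}(y\mid x)\le p_{\mathcal A(T)}(y\mid x)\le e^{\epsilon}p_{\mathcal A(T\setminus t)}(y\mid x).$$

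Pointwise DTP (PDTP) imposes these inequalities only at the features of $t$. Both quantities concern one training set, so our lower bounds make no worst-case assumption.

**Definition 2 (Good Learner).** A learner is *$(\alpha,\epsilon,\gamma)$-good* if, with probability at least $1-\gamma$ over $\mu$, $T$ and its seed, it has $\mathrm{err}\le\alpha$ and DTP at most $\epsilon$.

## 4 An Indirect Membership Attack

### 4.1 The Attack

To *probe* a point $z$, choose a uniform $y\in\{\pm1\}$, query $yz$, and record a mistake if the returned label differs from $y$. A mistake occurs with probability $\ell(z)$.

The attack collects noise vectors that cause mistakes. It then accuses the candidates that point away from them. Its parameters are $\lambda\in(0,1)$ and an integer $k$.

*Step 1: Sampling a Population.* Let $s=1/(\theta+2n)$. Draw $\tilde\mu\sim\mathcal N(s\sum_{j\in D}z_j,\;sI_m)$.

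*Step 2: Collecting Mistakes.* In each round $i=1,\dots,k$, draw $\tau$ uniformly from $[0,1]$. Keeping $\tau$ fixed, probe $\tau\tilde\mu+G$ with fresh vectors $G$ until one is accepted. A mistake is always accepted, and any other probe is accepted with probability $\lambda$. Call the accepted vector $G_i$.

*Step 3: Naming Members.* Put $\hat w=-\frac1k\sum_iG_i$ and output
$$J=\{j:\langle\hat w,z_j-\tilde\mu\rangle>\lambda\theta/n\}.$$

Almost surely, no query equals the features of a candidate.

### 4.2 A Lower Bound for Every Learner

For $\alpha<1/2$ and $\epsilon>0$, write
$$N_\epsilon=\sqrt{\frac{\pi\kappa}{2}}\;\frac{\ln(1/(2\alpha))}{\epsilon}.$$

**Theorem 1.** *Fix $\alpha\in(0,1/2)$ and $\eta\in(0,1)$. There are constants $\lambda,c,C>0$, depending only on $\alpha$ and $\eta$, with the following property. Let $\beta\in(0,1/2)$ and $L=\ln(n/\beta)$, and assume*
$$C\le\kappa\le n,\qquad m\ge Cn^2L^2/\kappa. \tag{1}$$
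*With $k=\lceil Cn^2L/\kappa\rceil$, the attack makes at most $k/\lambda$ queries in expectation. For every learner, $J\subseteq T$ with probability at least $1-\beta$. For every $(\alpha,\epsilon,\gamma)$-good learner, with probability at least $1-\beta-\gamma$, we have $J\subseteq T$ and*
$$|J|\ge\max\Big\{c\kappa,\;(1-\eta)\frac{\epsilon}{e^\epsilon-1}N_\epsilon\Big\}.$$

*Proof.* See Appendix A.

The attack does not need to know $\epsilon$. For a good learner with DTP of order $\sqrt\kappa/n$, it identifies a constant fraction of the whole training set.

## 5 Protections against Indirect Attacks

An owner can limit exposure by discarding records.

**Proposition 1.** *Suppose $\mathcal A(T)$ depends only on the seed and the first $N$ records of $T$. Then every adversary, even one given the entire classifier, satisfies $\Pr[|J|>N]\le2\Pr[J\not\subseteq T]$.*

*Proof.* See Appendix A.

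Let $\Lambda$ be the distribution function of the standard Laplace law. The *voting learner* discards the last $n-N$ records of its input and predicts
$$p(y\mid x)=\Lambda\Big(\epsilon y\sum_{i\text{ kept}}\operatorname{sign}\langle x,z_i\rangle\Big).$$
This is a noisy vote of the kind used for private prediction [9].

**Theorem 2.** *The constant $C$ in Theorem 1 can be chosen so that the following also holds. Assume (1), and suppose that*
$$N=\big\lceil\max\{C\kappa,\;(1+\eta)N_\epsilon\}\big\rceil\le n.$$
*Then the voting learner is $(\alpha,\epsilon,\beta)$-good. Its DTP is at most $\epsilon$ on every list of $n$ records.*

*Proof.* See Appendix A.

Under these assumptions, the least number of exposed records is $\Theta(\kappa+\sqrt\kappa/\epsilon)$. Lowering DTP to about $1/\sqrt\kappa$ costs at most a constant factor. Once $\epsilon\sqrt\kappa$ is small enough, both bounds lie within a factor $1\pm2\eta$ of $N_\epsilon$. In that range, halving DTP roughly doubles the unavoidable exposure.

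## 6 The Exact Number of Exposed Records

Put $\delta=\kappa^{-1/2}$. Consider deciding whether $N$ independent real numbers come from $\mathcal N(\delta,1)$ or from $\mathcal N(-\delta,1)$. A test is a measurable function $\varphi:\mathbb R^N\to[0,1]$, giving the probability of answering "$-\delta$". Its error is the average of its two error probabilities.

**Definition 3 (Private Test).** A test $\varphi$ is *$\epsilon$-private* if, for each $j$, there is a test $\varphi_j$ that ignores coordinate $j$ and satisfies everywhere
$$e^{-\epsilon}\varphi_j\le\varphi\le e^\epsilon\varphi_j,\qquad e^{-\epsilon}(1-\varphi_j)\le1-\varphi\le e^\epsilon(1-\varphi_j). \tag{2}$$
Let $\alpha_N$ be the infimum of the errors of $\epsilon$-private tests on $N$ numbers.

This is differential privacy for the deletion of one input. It implies $2\epsilon$-differential privacy for replacement. The sequence $\alpha_N$ is nonincreasing, with $\alpha_0=1/2$.

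**Theorem 3.** *Fix $\kappa,\epsilon>0$, integers $1\le N\le n$, and $\alpha,\beta\in(0,1/2)$. The following hold for all sufficiently large $m$.*

*(a) If $\alpha<\alpha_{N-1}$, one label-only attack works against all learners, using a number of queries independent of $m$. It has $J\subseteq T$ with probability at least $1-\beta$. Against every $(\alpha,\epsilon,\gamma)$-good learner, it has $J\subseteq T$ and $|J|\ge N$ with probability at least $1-\beta-\gamma$.*

*(b) If $\alpha>\alpha_N$, some $(\alpha,\epsilon,\beta)$-good learner uses only the first $N$ records of $T$.*

*Proof.* See Appendix A.

For $\alpha_N<\alpha<\alpha_{N-1}$, the optimal number of exposed records is therefore exactly $N$. The proof gives no explicit bound on the required dimension.

***An Example.*** Take $\kappa=1/9$. The one-record classifier $\operatorname{sign}\langle x,z_1\rangle$ has limiting error $\Phi(-3)<0.01$. On the other hand, replacing all $N$ inputs of a private test changes its probabilities by a factor of at most $e^{2\epsilon N}$. Hence $\alpha_N\ge1/(1+e^{2\epsilon N})$. For $\epsilon=0.01$ this gives $\alpha_{229}>0.01$, so at least 230 records are exposed.

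## 7 Related Work

The closest results are tracing lower bounds derived from fingerprinting codes [3]. Dwork et al. [4] trace members from any accurate estimate of a high-dimensional mean. Attias et al. [5] and Voitovych et al. [6] trace many members from any accurate solution of certain convex problems. These attacks read a released vector. Our term $c\kappa$ is an analogue of their bounds for arbitrary classifiers accessed through labels. To our knowledge, the term $\sqrt\kappa/\epsilon$ and the exact count in Theorem 3 are new.

Brown et al. [7] and Feldman, Kornowski and Lyu [8] show that accurate classifiers must memorize training data in related cluster models. They measure memorization by mutual information, whereas we count records that an attack can name.

Dwork and Feldman [9] study learners whose individual predictions are differentially private, a worst-case counterpart of DTP. Naor et al. [10] observe that a fixed classifier queried without limit inherits the lower bounds for private learning. Canonne et al. [11] determine the sample complexity of private simple hypothesis tests up to constants. The order $\kappa+\sqrt\kappa/\epsilon$ is thus known for *testing*. We show that this many records must be *exposed*, even when the learner has far more records available.

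Indirect attacks were demonstrated experimentally by Long et al. [12]. Ye et al. [13] analyze which queries reveal the most in leave-one-out Gaussian process models. Carlini et al. [14] find experimentally that removing vulnerable records exposes others.

Our proofs borrow three ideas. Summing scores by integration by parts comes from the fingerprinting and score-attack literature [4, 15]. Averaging a gradient along a ray is the idea of integrated gradients [16]. Removing candidates one at a time follows the hybrid arguments of traitor tracing [17].

## 8 Discussion

***Direct and Indirect Risk.*** Our results are consistent with the experiments in [1]. One sampled label from the voting learner is $2\epsilon$-differentially private. It determines a fixed target's membership with accuracy at most $e^{2\epsilon}/(1+e^{2\epsilon})$. We also do not claim that high DTP is safe. We show that low DTP cannot certify safety against many queries, and that it raises the minimum possible exposure.

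***PDTP Cannot Replace DTP.*** Let $N=\lceil C\kappa\rceil<n$, and take an accurate vote of the first $N$ records of any input list. On lists of length $n$, overwrite the prediction at each of these $N$ records by its leave-one-out value. The error is unchanged, and PDTP is almost surely zero. The classifier depends on only $N+1$ records, so Theorem 1 fails for PDTP.

***The Query and Dimension Requirements.*** Fix $\kappa\ge C$ and let $n$ grow. Both requirements in Theorem 1 are then optimal up to logarithmic factors.

To see this, suppose the adversary's view is $(1,n^{-2})$-differentially private, and let $j^*$ be its first accusation. Swapping a member $j$ for a random non-member gives
$$\Pr[j^*=j\in T]\le e\Pr[j^*=j\notin T]+n^{-2}/2.$$
Summing over $j$, an attack with $\Pr[J\not\subseteq T]\le\beta$ accuses anyone with probability at most $(1+e)\beta+1/n$.

For queries, apply Theorem 2 with $\epsilon=O(\sqrt\kappa/n)$. By advanced composition [18], a small multiple of $n^2/(\kappa\ln n)$ sampled labels gives such a private view.

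For dimension, let $m$ be a small multiple of $n^2/(\kappa\ln n)$. Clip each $z_i$ to norm $2\sqrt m$, and release the sum $W$ through the Gaussian mechanism [18]. With probability tending to one, $\langle W,\mu\rangle\sim n\sqrt{m/\kappa}$ and $\|W\|=O(m\sqrt{\ln n})$. The private classifier $\operatorname{sign}\langle W,x\rangle$ then has error $\Phi(-\langle W,\mu\rangle/\|W\|)\le\alpha$.

## 9 Open Questions

***Exactness in Moderate Dimension.*** Does Theorem 3 hold in dimension close to $n^2/\kappa$?

***Real Datasets.*** Our results concern one family of distributions. We have not tested whether methods that lower DTP, such as bagging, increase exposure to this attack on real data.

## 10 Conclusions

In high-dimensional Gaussian classification, an accurate learner can lower its DTP far below $1/\sqrt\kappa$ only by depending detectably on more records. Indirect queries then identify those records. The best protection, measured by the number of records exposed, is to keep as few as accuracy and the DTP target require.

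## A Proofs

We use the following standard facts [19, 20].

- If $F$ is $K$-Lipschitz, then $\operatorname{Var}F(G)\le K^2$ and $\Pr[|F(G)-\mathbb EF(G)|>2K\sqrt L]\le2e^{-2L}$.
- A $2n\times m$ standard Gaussian matrix has expected operator norm at most $\sqrt m+\sqrt{2n}$.
- If $\xi\sim\mathcal N(0,vI)$ and $w$ is a smooth Lipschitz vector field, then $\mathbb E\langle w(\xi),\xi\rangle=v\,\mathbb E\operatorname{div}w(\xi)$.
- An average of $k$ independent copies of a variable with sub-Gaussian norm $K$ is within $O(K\sqrt{L/k})$ of its mean, except with probability $2e^{-2L}$.

Put $g_j=z_j-\mu$. These vectors are independent standard Gaussians, independent of $\mu$. Let $M$ be the matrix with rows $g_j$.

In the proofs of Theorems 1 and 2, "with high probability" means except with probability $2e^{-2L}\le2\beta/n^2$. Each proof uses at most $4n+3$ such events. Since $n\ge C$, they all hold together with probability at least $1-\beta$.

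### Proof of Theorem 1

We choose $\lambda$ small and then $C$ large. Constants in $O(\cdot)$ depend only on $\lambda$. We condition throughout on which indices form $T$. By (1),
$$\theta\ge\sqrt C\,nL,\qquad m\ge CnL^2.$$
Hence $\|M\|\le(1+\lambda)\sqrt m$ with high probability. Each probe is accepted with probability at least $\lambda$, which gives the query bound.

Given $D$ and the seed, $\mu$ has exactly the distribution used in Step 1. The joint law of $(T,J)$ is therefore unchanged if we replace $\tilde\mu$ by $\mu$. We make this replacement.

***The ideal scores.*** Define
$$h=\lambda+(1-\lambda)\ell,\qquad q(a)=\mathbb E\,h(a+G),\qquad w(a)=-\int_0^1(\nabla\ln q)(\tau a)\,d\tau .$$
Then
$$\langle w(a),a\rangle=\ln q(0)-\ln q(a). \tag{3}$$
We have $\lambda\le q\le1$ and
$$\nabla q(a)=\mathbb E[h(a+G)G],\qquad \nabla^2q(a)=\mathbb E[h(a+G)(GG^\top-I)].$$
By Cauchy–Schwarz, $\|\nabla q\|\le1$, $\|\nabla^2q\|_{\rm op}\le\sqrt2$ and $|\operatorname{tr}\nabla^2q|\le\sqrt{2m}$. Consequently $\|w\|\le1/\lambda$, the field $w$ is $O(1)$-Lipschitz, and $|\operatorname{div}w|=O(\sqrt m)$.

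Let $S_j=\langle w(\mu),g_j\rangle$ and $\Delta=\lambda\theta/n$.

***Estimating the scores.*** Condition on $\mu$, $D$ and the seed. Given $\tau$, the accepted vector has density
$$r_\tau(G)=h(\tau\mu+G)/q(\tau\mu)\le1/\lambda$$
relative to the standard Gaussian. Its mean is $(\nabla\ln q)(\tau\mu)$. Thus the vectors $-G_i$ are independent, have mean $w(\mu)$, and have sub-Gaussian norm $O(1)$ in every unit direction. For each $j$, with high probability,
$$|\langle\hat w,g_j\rangle-S_j|=O\big(\|M\|\sqrt{L/k}\big)=O\big(\theta/(n\sqrt C)\big)\le\Delta/2. \tag{4}$$

***Non-members are not accused.*** If $j\notin T$, then $g_j$ is independent of $w(\mu)$. With high probability, $|S_j|\le2\sqrt L/\lambda\le\Delta/2$. Together with (4), this gives $J\subseteq T$.

***The members' scores have a large sum.*** Now condition only on the records of $T$ and the seed. This fixes the functions $q$ and $w$. Conditionally, $\mu=\nu+\xi$, where
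$$\nu=\frac1{\theta+n}\sum_{j\in T}z_j,\qquad \xi\sim\mathcal N\Big(0,\frac{I}{\theta+n}\Big).$$
Since $\sum_{j\in T}g_j=\theta\mu-(\theta+n)\xi$, equation (3) gives
$$\sum_{j\in T}S_j=\theta\ln\frac{q(0)}{q(\mu)}-(\theta+n)\Psi(\xi),\qquad \Psi(\xi)=\langle w(\nu+\xi),\xi\rangle. \tag{5}$$
Integration by parts gives $|\mathbb E\Psi|=O(\sqrt m/\theta)=O(\kappa^{-1/2})$. Using (3) again,
$$\Psi(\xi)=\ln q(0)-\ln q(\nu+\xi)-\langle w(\nu+\xi),\nu\rangle,$$
so $\Psi$ is $O(1+\|\nu\|)$-Lipschitz.

Unconditionally, $\nu$ is a centered Gaussian with covariance $\frac{n}{\theta(\theta+n)}I$. Hence $\|\nu\|\le2\sqrt{nm}/\theta\le2\sqrt n$ with high probability. Gaussian concentration now gives, with high probability,
$$|\Psi(\xi)|=O\big(\kappa^{-1/2}+\sqrt{nL/\theta}\big)=O(C^{-1/4}).$$
For large $C$, the last term of (5) is thus at most $\lambda\theta$ in absolute value.

Put $R=\ln\frac1{2(\alpha+\lambda)}$, and take $\lambda$ small enough that $R>4\lambda$. Suppose $\mathrm{err}\le\alpha$. Then $q(\mu)\le\alpha+\lambda$, while $q(0)\ge1/2$ by the symmetry of $\ell$. By (4), every unaccused member has $S_j\le3\Delta/2$. Therefore
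$$\sum_{j\in J}S_j\ge\theta(R-3\lambda). \tag{6}$$

***The first bound.*** By Cauchy–Schwarz,
$$\sum_{j\in J}S_j\le\sqrt{|J|}\,\|M\|\,\|w(\mu)\|\le2\sqrt{m|J|}/\lambda .$$
With (6), this gives $|J|\ge c\kappa$ for $c=\lambda^2(R-3\lambda)^2/4$. For large $C$ it also gives $\sqrt{|J|}/\lambda\le\lambda|J|$.

***The second bound.*** For $j\in T$, define $h_j$ and $q_j$ from $\mathcal A(T\setminus t_j)$ in the same way as $h$ and $q$. Put
$$Y_j=\frac1\lambda\int_0^1|\langle\nabla q_j(\tau\mu),g_j\rangle|\,d\tau .$$
The vector $g_j$ is independent of $(q_j,\mu)$. As a function of $g_j$, the variable $Y_j$ is $1/\lambda$-Lipschitz and has mean at most $1/\lambda$. Hence $Y_j=O(\sqrt L)\le\lambda\theta/n$ with high probability.

Suppose also that DTP is at most $\epsilon$. Then $|h-h_j|\le(e^\epsilon-1)h$ everywhere. Substitute $h=(h-h_j)+h_j$ in the numerator of
$$S_j=-\int_0^1\frac{\mathbb E_G[h(\tau\mu+G)\langle G,g_j\rangle]}{q(\tau\mu)}\,d\tau .$$
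This yields
$$S_j\le(e^\epsilon-1)\int_0^1\mathbb E_G\big[r_\tau(G)\,|\langle G,g_j\rangle|\big]\,d\tau+Y_j. \tag{7}$$

For any set $U$ of candidates, let $V_U(G)=\sum_{j\in U}|\langle G,g_j\rangle|$. This function has mean at most $\sqrt{2/\pi}\,|U|\,\|M\|$, and it is $\sqrt{|U|}\,\|M\|$-Lipschitz. Since $r_\tau$ is a density bounded by $1/\lambda$,
$$\mathbb E[r_\tau V_U]\le\mathbb EV_U+\frac{\sqrt{\operatorname{Var}V_U}}\lambda\le\|M\|\Big(\sqrt{2/\pi}\,|U|+\frac{\sqrt{|U|}}\lambda\Big).$$
This holds for all $U$ simultaneously, so it applies to $U=J$. Summing (7) over $J$ and using (6), we obtain
$$\theta(R-4\lambda)\le(e^\epsilon-1)(1+\lambda)\sqrt m\,\big(\sqrt{2/\pi}+\lambda\big)|J|.$$
Here $\theta/\sqrt m=\sqrt\kappa$, and $R\to\ln(1/(2\alpha))$ as $\lambda\to0$. Choosing $\lambda$ small in terms of $\alpha$ and $\eta$ completes the proof. ∎

### Proof of Proposition 1

Condition on $D$, the indices of the first $N$ records, and all coins of the learner and the interaction. These determine $J$. If $|J|>N$, then $J$ contains a candidate outside those $N$. That candidate is a non-member with conditional probability $n/(2n-N)\ge1/2$. ∎

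### Proof of Theorem 2

Deleting any record of $T$ removes exactly one vote. This is the record's own vote if it was kept, and the $N$th vote otherwise. Since $\ln\Lambda$ is 1-Lipschitz, DTP is at most $\epsilon$.

Below, $o(1)$ denotes a quantity that tends to zero as $C\to\infty$, uniformly under (1). Number the kept records $1,\dots,N$. By (1), $m/\theta=\sqrt{m/\kappa}\ge\sqrt C\,L$ and $n/\theta=o(1)$. Gaussian concentration therefore gives, with high probability,
$$\|\mu\|^2=(1+o(1))\frac m\theta,\qquad \|z_i\|=(1+o(1))\sqrt m,\qquad \langle\mu,z_i\rangle=(1+o(1))\frac m\theta$$
for each $i\le N$. With high probability, the matrix with rows $z_1,\dots,z_N$ also has norm at most $\|M\|+\sqrt N\|\mu\|\le(1+o(1))\sqrt m$.

Fix such $\mu$ and $T$, and let $V=\sum_{i\le N}\operatorname{sign}\langle\mu+G,z_i\rangle$. Then $\mathrm{err}=\mathbb E\Lambda(-\epsilon V)$. Since $\kappa\ge C$,
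$$\mathbb EV=\sum_i\Big(2\Phi\Big(\frac{\langle\mu,z_i\rangle}{\|z_i\|}\Big)-1\Big)=(1+o(1))N\sqrt{\frac2{\pi\kappa}} .$$

The variables $\langle G,z_i\rangle/\|z_i\|$ have a correlation matrix $P$ with $\|P\|\le2$. By the Schur product theorem, each entrywise power $P^{\circ r}$ with $r\ge1$ also has norm at most 2. Let $c_r\in\mathbb R^N$ list the degree-$r$ coefficients of the $N$ votes in the orthonormal Hermite basis. Then
$$\operatorname{Var}V=\sum_{r\ge1}c_r^\top P^{\circ r}c_r\le2N.$$

Since $N\ge C\kappa$, Chebyshev's inequality gives $V\ge(1-o(1))\mathbb EV$ with probability $1-o(1)$. Using $N\ge(1+\eta)N_\epsilon$, we conclude that
$$\mathrm{err}\le o(1)+\tfrac12(2\alpha)^{(1+\eta)(1-o(1))}.$$
This is at most $\alpha$ for large $C$. ∎

### Proof of Theorem 3

Let $u_j=z_j/\sqrt m$. As $m\to\infty$, the Gram matrix of the $u_j$ tends to $I$ and $\langle\mu,u_j\rangle\to\delta$, both in probability.

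***Part (b).*** Take an $\epsilon$-private test $\varphi$ on $N$ numbers with error below $\alpha$. Average it over all permutations of its inputs, and average the corresponding $\varphi_j$ in the same way. This preserves the error and the linear inequalities (2). Every $\varphi_j$ is now the same symmetric function $\varphi'$ of the other $N-1$ inputs.

The learner discards the last $n-N$ records of its input. It computes $p(-1\mid x)$ from the numbers $\langle x,u_i\rangle$ of the remaining records, using $\varphi$ if $N$ remain and $\varphi'$ if $N-1$ remain. By (2), its DTP is at most $\epsilon$.

Given $\mu$, $T$ and the label $y$ of a fresh record, these $N$ numbers are jointly Gaussian. Their mean tends to $y\delta\mathbf 1$ and their covariance tends to $I$. Hence $\mathrm{err}$ converges in probability to the error of $\varphi$.

***Part (a): the attack.*** Put $\zeta=(\alpha_{N-1}-\alpha)/4$ and $\sigma^2=1+s$, where $s=1/(\theta+2n)$. For $a\in\mathbb R^{2n}$, define
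$$H(a)=\mathbb E_G\,\ell\Big(\sum_ia_iu_i+\sigma G\Big).$$
The adversary can estimate $H(a)$ by probing.

Start with $U=D$. For each $j=1,\dots,2n$ in turn, estimate $H(\delta\mathbf 1_{U\setminus j})-H(\delta\mathbf 1_U)$ to within $\zeta/(8n)$. Remove $j$ from $U$ if the estimate is at most $\zeta/(4n)$. Output the final set as $J$.

By Hoeffding's inequality, $O(n^3\zeta^{-2}\ln(n/\beta))$ queries make all estimates accurate with probability at least $1-\beta/2$. In that case each removal raises $H$ by at most $3\zeta/(8n)$, so
$$H(\delta\mathbf 1_J)\le H(\delta\mathbf 1)+\zeta. \tag{8}$$

***Two limits.*** Define $\ell_j$ and $H_j$ from $\mathcal A(T\setminus t_j)$. For a non-member $j$, they equal $\ell$ and $H$. Let $a^{(j)}$ be $a$ with coordinate $j$ set to zero. We claim that, for every fixed $a$ and $j$,
$$H(\delta\mathbf 1)-\mathrm{err}\to0,\qquad H_j(a)-H_j(a^{(j)})\to0 \tag{9}$$
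in probability, uniformly over learners. We use the fact that smoothing a $[0,1]$-valued function by a Gaussian of variance at least 1 makes it 1-Lipschitz.

For the first limit, condition on $D$, $T$ and the seed. Then $\mu\sim\mathcal N(s\sum_jz_j,sI)$. Hence $\mathrm{err}$ has mean $H(s\sqrt m\,\mathbf 1)$ and variance at most $s$. The limit follows because $s\to0$, $s\sqrt m\to\delta$, and $\|\sum_ju_j\|$ is bounded in probability.

For the second limit, condition on $\mu$, the indices of $T$, the seed, and all candidates other than $t_j$. This fixes $\ell_j$ and $b=\sum_{i\ne j}a_iu_i$. As a function of $g_j$, the value $H_j(a)$ has variance at most $a_j^2/m$. Its mean is the expectation of $\ell_j$ under
$$\mathcal N\big(b+a_j\mu/\sqrt m,\;(\sigma^2+a_j^2/m)I\big).$$
The Kullback–Leibler divergence of this law from $\mathcal N(b,\sigma^2I)$ is at most $a_j^2\|\mu\|^2/(2m)+a_j^4/(4m)$. This tends to zero in probability, and Pinsker's inequality proves (9).

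Apply the second limit to the finitely many vectors $\delta\mathbf 1_U$. With probability tending to one, accurate estimates cause every non-member to be removed, so $J\subseteq T$.

***A small set cannot give small error.*** We prove the following deterministic claim.

*There are $\rho>0$ and a finite set $F\subset\mathbb Q^{2n}$, independent of $m$ and of the learner, with this property. Suppose that DTP is at most $\epsilon$, that $1\le\sigma\le1+\rho$, that the Gram matrix of the $u_i$ is within $\rho$ of $I$, and that*
$$|H_j(a)-H_j(a^{(j)})|\le\rho\quad\text{for all }a\in F\text{ and all }j.$$
*Then $H(\delta\mathbf 1_U)>\alpha_{N-1}-\zeta$ whenever $|U|\le N-1$.*

Suppose the claim is false. Take a sequence of counterexamples with $\rho\to0$ and with $F$ increasing to $\mathbb Q^{2n}$. Passing to a subsequence, assume that $U$ is constant.

In each counterexample, choose orthonormal vectors $e_i$ such that $\|e_i-u_i\|\to0$ along the sequence. Let $G^\perp$ be standard Gaussian on the orthogonal complement of their span. For $v\in\mathbb R^{2n}$, set
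$$f(v)=\mathbb E\,\ell\Big(\sigma\sum_iv_ie_i+\sigma G^\perp\Big),$$
and define $f_j$ from $\ell_j$ in the same way. These functions take values in $[0,1]$. By the DTP bound, $f$ and $f_j$ satisfy (2). Also $f(v)+f(-v)=1$. With $\Gamma\sim\mathcal N(0,I_{2n})$, for each fixed $a$,
$$\mathbb Ef(a+\Gamma)-H(a)\to0,\qquad \mathbb Ef_j(a+\Gamma)-H_j(a)\to0.$$

Pass to a subsequence along which $f$ and all the $f_j$ converge weak-$*$ in $L^\infty(\mathbb R^{2n})$. Keep the same names for the limits. The bounds, the symmetry and (2) still hold almost everywhere. Gaussian densities are integrable, so
$$\mathbb Ef(\delta\mathbf 1_U+\Gamma)\le\alpha_{N-1}-\zeta,\qquad \mathbb Ef_j(a+\Gamma)=\mathbb Ef_j(a^{(j)}+\Gamma). \tag{10}$$
The second identity holds for rational $a$, and hence for all $a$ by continuity.

Let $\bar f_j$ be $f_j$ with coordinate $j$ averaged against $\mathcal N(0,1)$. By (10), $f_j$ and $\bar f_j$ have the same Gaussian convolution. Gaussian convolution is injective on $L^\infty$, so $f_j=\bar f_j$ almost everywhere.

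For $0<r<1$ and $v\in\mathbb R^U$, define a random vector $X$ by
$$X_i=rv_i+\sqrt{1-r^2}\,\Gamma_i\quad(i\in U),\qquad X_i=\Gamma_i\quad(i\notin U).$$
Put $\varphi(v)=\mathbb Ef(X)$ and $\varphi_j(v)=\mathbb E\bar f_j(X)$. Since $X$ has a density, (2) holds at every $v$. Each $\varphi_j$ ignores $v_j$. Thus $\varphi$ is an $\epsilon$-private test on $|U|$ numbers.

By symmetry, the error of this test is $\mathbb Ef(r\delta\mathbf 1_U+\Gamma)$. Letting $r\to1$ and using (10) gives $\alpha_{|U|}\le\alpha_{N-1}-\zeta$. This contradicts $|U|\le N-1$ and proves the claim.

***Conclusion.*** Take $m$ large enough that the following hold together with probability at least $1-\beta$:

- all estimates are accurate and $J\subseteq T$;
- $|H(\delta\mathbf 1)-\mathrm{err}|\le\zeta$;
- the hypotheses of the claim, other than the DTP bound, are satisfied.

This uses only finitely many instances of (9), so the choice of $m$ is independent of the learner. Suppose also that $\mathrm{err}\le\alpha$ and that DTP is at most $\epsilon$. Then (8) gives
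$$H(\delta\mathbf 1_J)\le\alpha+2\zeta<\alpha_{N-1}-\zeta.$$
By the claim, $|J|\ge N$. ∎
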